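\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thmm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{Lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{remm}{Remark}
\newtheorem{assm}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{DR}{Design Requirement}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\Res}{Res}

\title{Security of Linear Parabolic PDEs with Finitely Many Attack Channels:\\ Stealthy Attacks Are Limits of Zero-Dynamics Attacks}
\author{Claude}
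\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite-dimensional linear plant, the invariant zeros decide whether an attack can escape every detector. We prove the corresponding theorem for linear time-invariant second-order parabolic PDEs with unknown initial state, on bounded Lipschitz domains of any dimension. If either the attack channels or the sensors are finite in number, then every trajectory with zero output, on a finite or infinite horizon, is a limit of finite sums of exponential-polynomial modes attached to invariant zeros. No relative degree, collocation or observability inequality is assumed. We derive three consequences. First, with $m$ attack channels and simple eigenvalues, any sensor array can be compressed to $m+1$ scalar signals without creating a stealthy attack. For self-adjoint plants in dimension at least two, $m$ signals never determine both the state and the attack. Second, for the heat equation observed on a boundary patch, a uniform interior heater with connected exterior admits a stealthy attack exactly when its shape fails the Pompeiu property. Third, for the boundary-sensed rod of Roy and Dey, we find the closure of the maskable initial states for every $L^2$ attack profile. We also construct a minimum-phase profile for which a stealthy attack makes the temperature unbounded in finite time.
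\end{abstract}

\section{INTRODUCTION}

An attack on a cyber-physical system is stealthy if the measurements it produces could also have come from an unattacked plant with a different initial state. For linear Ordinary Differential Equations (ODEs), Pasqualetti, D\"orfler and Bullo \cite[Theorem 4.5]{PDB} characterized the existence of such attacks through invariant zeros, building on geometric control theory (see also \cite{Hautus}). This turns a question about all possible signals into a static test, which can be used to certify sensor layouts and to assess threats \cite{Teixeira}.

Roy and Dey \cite{RoyDey} raised the same question for parabolic Partial Differential Equations (PDEs). They considered a rod with one attacked actuator and one boundary sensor. They constructed stealthy attacks from a Volterra equation, assuming a $C^2$ attack profile that is nonzero at the sensor, and left higher dimensions for future work. Their construction does not cover an actuator separated from the sensor. It also gives no way to certify that a plant with more sensors has \emph{no} stealthy attack.

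The ODE argument does not carry over directly. It restricts a feedback system to the largest output-nulling subspace and takes an eigenvector. In infinite dimensions a largest feedback-invariant subspace may fail to exist, and the candidate generator may fail to generate a semigroup \cite{Zwart,MR,JM}. Zero dynamics have been described under additional structure: finite relative degree \cite{MR,IST}, a collocated boundary-controlled heat equation \cite{RS}, and port-Hamiltonian systems \cite{JMZ}. Without an unknown input, Fattorini's criterion reduces observability to a test on eigenfunctions \cite{Fattorini,BT}. Ervedoza \cite{Ervedoza} studied unique continuation with sources in a prescribed subspace and verified it in examples. Related inverse source results, such as \cite{RZ,CLY}, take the initial state as known. We know of no earlier result showing that invariant zeros account for all stealthy attacks on a general parabolic plant.

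The main contribution of this paper is \textit{a description of all stealthy attacks on a linear time-invariant parabolic plant with finitely many attack channels or finitely many sensors}. The results are the following.
\begin{enumerate}[label=\roman*)]
\item Under Assumption \ref{ass}, the trajectories with zero output form the closed span of the modes attached to invariant zeros (Theorem \ref{main}). The existence of a stealthy attack is therefore decided by stationary problems and does not depend on the horizon.
\item For $m$ attack channels and simple eigenvalues, $m+1$ generic scalar combinations of the measurements have the same stealthy attacks as the whole array. For self-adjoint plants in dimension at least two with independent actuators, we find the exact number of scalar sensors needed to determine both state and attack (Theorem \ref{count}).
\item For the rod of \cite{RoyDey}, every nonzero $L^2$ profile admits stealthy attacks, and we identify the closure of the initial states they mask (Theorem \ref{rod}). Stable zeros do not guarantee that these attacks are harmless (Theorem \ref{runaway}).
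\item For the heat equation in dimension at least two, with a boundary patch sensor and a uniform interior heater with connected exterior, security is equivalent to the Pompeiu property of the heater (Theorem \ref{pompeiu}).
\end{enumerate}

The proof of Theorem \ref{main} uses a classical pattern: a functional that annihilates all modes produces an entire function, whose growth is then controlled. This pattern comes from Keldysh-type completeness theorems \cite[\S XI.9]{DS}, from Schwartz's theory of mean-periodic functions \cite{Schwartz}, and from the work of Agmon and Nirenberg on exponential solutions \cite{AN}. In our problem the operator pencil can be overdetermined or underdetermined, no estimate on its inverse is given, and the trajectory need not extend beyond its horizon. We handle these difficulties by separating the contributions of the two endpoints of a time interval, using only estimates for the unattacked plant.

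Section 2 fixes the model and Section 3 proves the main theorem. Section 4 treats sensors and residuals. Section 5 contains the case studies, and Section 6 concludes.

\medskip
\noindent\textbf{Notation:} $R(s)=(s-A)^{-1}$ is the resolvent, $\rho(A)$ is the resolvent set, and $x_+=\max\{x,0\}$. The dual of a space $Z$ is $Z^*$, and $hz$ is the value of $h\in Z^*$ at $z$. Spaces are complex. For a real plant, real attacks are obtained by taking real and imaginary parts.

\section{PROBLEM SETUP}

Let $\Omega\subset\R^n$ be a bounded Lipschitz domain with outer normal $\mathbf n$. After the response to known inputs is subtracted, our model plant is
\begin{equation}\label{pde}
\begin{aligned}
u_t&=\nabla\cdot(\kappa\nabla u)+\mathbf c\cdot\nabla u+\alpha u+\sum_{j=1}^m D_j(x)\delta_j(t)&&\text{in }\Omega,\\
\kappa\nabla u\cdot\mathbf n&=\sum_{j=1}^m g_j(x)\delta_j(t)&&\text{on }\partial\Omega.
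\end{aligned}
\end{equation}
The coefficients are real, bounded and measurable functions of $x$, and $\kappa$ is symmetric and uniformly positive definite. The profiles $D_j\in L^2(\Omega)$ and $g_j\in L^\infty(\partial\Omega)$ are known. The attack $\delta$ and the initial state $\phi=u(0)$ are unknown.

We work with the more general system
\begin{equation}\label{sys}
\dot u=Au+B\delta,\qquad y=C(u,\delta),
\end{equation}
in the system node setting of \cite{Staffans}. The state space $H$ and the attack space $U$ are Hilbert spaces, and the output space $Y$ is a Banach space. The operator $A$ is closed and densely defined. The operator $B$ is bounded from $U$ into the extrapolation space $H_{-1}=(\operatorname{dom}A^*)'$, and $A$ is extended to a map $H\to H_{-1}$. The sensor $C$ is any bounded operator into $Y$ from the Hilbert space
\[
Z=\{(v,d)\in H\times U: Av+Bd\in H\},\qquad \|(v,d)\|_Z^2=\|v\|^2+\|d\|^2+\|Av+Bd\|^2 .
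\]
Since $C$ may depend on $d$, attacks on sensors are included.

\begin{assm}\label{ass}
We require the following.
\begin{enumerate}[label=(A\arabic*)]
\item There are $s_0\in\R$, $\beta\in(\pi/2,\pi)$ and $p\ge1$ with
\begin{equation}\label{angle}
2p(\pi-\beta)<\pi
\end{equation}
such that $s_0+\Sigma\subset\rho(A)$, where $\Sigma=\{0\}\cup\{|\arg s|\le\beta\}$. On this sector $\|R(s)\|\le M/(1+|s|)$. The singular values of $R(s_0)$ are $p$-summable.
\item At least one of $U$ and $Y$ is finite-dimensional.
\end{enumerate}
\end{assm}

The plant \eqref{pde} satisfies Assumption \ref{ass} with $H=L^2(\Omega)$ and $U=\C^m$. Its numerical range lies in a parabola around the negative real axis, so every $\beta<\pi$ is allowed for a suitable $s_0$. Its resolvent maps into $H^1(\Omega)$, whose embedding in $L^2(\Omega)$ has singular values $O(k^{-1/n})$. We may thus take $p=n+1$. Here $Z\subset H^1(\Omega)\times\C^m$, so interior measurements, boundary traces and their weighted averages are allowed. For $n\le3$, point sensors in $\overline\Omega$ are also allowed, by H\"older regularity \cite{Nittka}.

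For $0<T\le\infty$, let
\[
\cX_T=C([0,T);H)\times L^2_{\rm loc}([0,T);U),
\]
with convergence in $C([0,T'];H)\times L^2(0,T';U)$ for every $T'<T$. A \emph{trajectory} is a pair $z=(u,\delta)\in\cX_T$ such that $u(t)-u(0)=A\int_0^tu+B\int_0^t\delta$. Then $t\mapsto\int_0^tz$ is continuous with values in $Z$, so the integrated output
\[
\mathbf y(t)=C\int_0^t z(t')\,dt'
\]
is well defined and depends continuously on the trajectory. The output $y$ is its distributional derivative. A detector is any rule based on the model and on $y$.

\section{FUNDAMENTAL LIMITATION OF ATTACK DETECTORS}

We use the notion of stealth from \cite{PDB,RoyDey}, and allow a finite horizon.

\begin{deff}[Stealthy attacks]
A nonzero attack $\delta$ is \emph{stealthy} on $[0,T)$ if some trajectory with attack $\delta$ has the same output as some trajectory with no attack. A trajectory with zero output is a \emph{null trajectory}, and its initial state is called \emph{maskable}. The null trajectories form a closed subspace $\cN_T$ of $\cX_T$.
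\end{deff}

By linearity, the stealthy attacks are the nonzero attack components of elements of $\cN_T$. Define $L(s):Z\to H$ by
\[
L(s)(v,d)=sv-Av-Bd .
\]

\begin{deff}[Invariant zeros and zero modes]
A number $\lambda\in\C$ is an \emph{invariant zero} if $L(\lambda)z=0$ and $Cz=0$ for some $z\ne0$. Let $\cE^\lambda$ be the space of trajectories of the form $e^{\lambda t}$ times a $Z$-valued polynomial. The elements of
\[
\cN^\lambda=\{w\in\cE^\lambda:Cw=0\}
\]
are the \emph{zero modes} at $\lambda$. A \emph{zero-dynamics trajectory} is a finite sum of zero modes.
\end{deff}

The spaces $\cE^\lambda$ and $\cN^\lambda$ are invariant under $\partial_t$ and under time translation. Taking the leading coefficient shows that $\cN^\lambda\neq\{0\}$ exactly when $\lambda$ is an invariant zero.

Replacing $A$ by $A-s_0$ and $z$ by $e^{-s_0t}z$ preserves null trajectories and translates the zeros. We therefore take $s_0=0$ in the proofs of Sections 3 and 4.

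\subsection{Frequency-domain preliminaries}

We need three classical results, for which we refer to \cite{Boas}.
\begin{enumerate}[label=(C\arabic*)]
\item \emph{Ahlfors--Heins.} If $f\not\equiv0$ is bounded and holomorphic in the right half-plane, there is $c\in[0,\infty)$ such that $r^{-1}\log|f(re^{i\theta})|\to-c\cos\theta$ for almost every $|\theta|<\pi/2$. If $f$ is the Laplace transform of a compactly supported function in $L^2(0,\infty)$, then $c$ is the left endpoint of the support, by the Paley--Wiener theorem.
\item \emph{Phragm\'en--Lindel\"of.} Let $f$ be holomorphic and of order at most $p$ in a sector of opening less than $\pi/p$. If $f$ is continuous up to the sides and bounded on them, it is bounded. We also use that an entire quotient of entire functions of order at most $p$ has order at most $p$.
\item \emph{P\'olya.} If $\Phi\not\equiv0$ is entire and of exponential type, there is a compact convex set $\mathcal K$ with
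\[
\limsup_{r\to\infty}r^{-1}\log|\Phi(re^{i\theta})|=\max_{\zeta\in\mathcal K}\re(\zeta e^{i\theta})\quad\text{for all }\theta .
\]
The Borel transform $\sum_{k\ge0}\Phi^{(k)}(0)\zeta^{-k-1}$ extends holomorphically to $\C\setminus\mathcal K$.
\end{enumerate}

\begin{deff}[Tame functions]
A meromorphic function $F$ on $\C$ with values in a Banach space is \emph{tame} if it has the following two properties. It has no poles and at most polynomial growth on $\Sigma$. For some scalar entire function $g\not\equiv0$ of order at most $p$, the product $gF$ is entire of order at most $p$.
\end{deff}

Polynomials are tame, and so are sums and products of tame functions. The resolvent $R(s)=R(0)(I+sR(0))^{-1}$ is tame. Indeed, let $g(s)$ be the regularized determinant of $I+sR(0)$ of order $\lceil p\rceil$. By Carleman's inequality \cite[\S XI.9]{DS}, both $g(s)$ and $g(s)(I+sR(0))^{-1}$ are entire and bounded by $\exp(c+c|s|^p)$.

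\begin{Lemm}[Growth of quotients]\label{growth}
Let $\varrho=\pi/(2\beta)<1$, and let $\Theta\not\equiv0$ be a scalar tame function.
\begin{enumerate}[label=(\alph*)]
\item For almost every $|\theta|<\beta$ there is $c_\theta$ such that $|\Theta(re^{i\theta})|\ge\exp(-c_\theta r^\varrho)$ for all large $r$.
\item If $F_0,F_1$ are tame and $F_0=e^{-\tau s}F_1$ with $\tau>0$, then $F_0=F_1=0$.
\item If $1/\Theta$ is entire, its order is at most $\varrho$.
\item Let $F$ be tame with values in $Z$, let $h\in L^2(a,b;Z^*)$ for real $a<b$, and put $\hat h(s)=\int_a^be^{st}h(t)\,dt$. If $\Phi=\hat hF/\Theta$ is entire, then it has exponential type and its Borel transform extends holomorphically to $\C\setminus[a,b]$.
\end{enumerate}
\end{Lemm}

\begin{proof}
(a) For large $k$ the function $(1+s)^{-k}\Theta(s)$ is bounded on $\Sigma$. Apply (C1) in the variable $s^\varrho$.

(b) By applying functionals we may assume that the functions are scalar. On each ray with $\pi/2<\theta<\beta$, the function $F_1=e^{\tau s}F_0$ decays exponentially. By (a) it vanishes identically.

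(c) and (d). Both $1/\Theta$ and $\Phi$ are entire quotients of entire functions of order at most $p$, so they have order at most $p$. Put $\nu=\varrho$ in (c) and $\nu=1$ in (d). On each ray supplied by (a), the function in question is $O(\exp(cr^\nu))$ for some $c$.

By \eqref{angle}, finitely many of these rays divide the whole plane into sectors of opening less than $\pi/p\le\pi$. In such a sector, with bisector $\theta_0$, multiply the function by $\exp(-c'(se^{-i\theta_0})^\nu)$. For large $c'$ the product is bounded on the sides, and hence inside by (C2). This proves (c) and shows that $\Phi$ has exponential type.

Suppose $\Phi\not\equiv0$ and let $\mathcal K$ be as in (C3). Since $\varrho<1$, part (a) gives
\[
\max_{\zeta\in\mathcal K}\re(\zeta e^{i\theta})\le\max\{a\cos\theta,\,b\cos\theta\}
\]
for almost every $|\theta|<\beta$. By continuity this holds for all $|\theta|\le\beta$. The choices $\theta=\pm\pi/2$ give $\mathcal K\subset\R$. The choices $\theta=0$ and $\theta=\beta$ then give $\mathcal K\subset[a,b]$, because $\cos\beta<0$.
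\end{proof}

Next we construct a right inverse of $L(s)$ adapted to the sensor. For $s\in\rho(A)$ define $J(s):H\to Z$ and $N(s):U\to Z$ by
\[
J(s)f=(R(s)f,0),\qquad N(s)d=(R(s)Bd,d).
\]
They satisfy
\begin{equation}\label{split}
LJ=I,\qquad LN=0,\qquad z=JLz+Nd\quad\text{for }z=(v,d)\in Z .
\end{equation}
Both are tame, since $J(s)=J(0)(I-sR(s))$ and $N(s)=N(0)-sJ(s)R(0)B$. The transfer function $G=CN$ is therefore tame.

By (A2), the number $n_G=\max_{s\in\rho(A)}\rank G(s)$ is finite. Choose bounded maps $E:\C^{n_G}\to U$ and $\Pi:Y\to\C^{n_G}$ such that $\Theta=\det(\Pi GE)\not\equiv0$, and set
\[
G^\dagger=E(\Pi GE)^{-1}\Pi,\qquad S=J-NG^\dagger CJ .
\]
If $n_G=0$, take $\Theta=1$ and $G^\dagger=0$. Call $s$ \emph{regular} if $s\in\rho(A)$ and $\Theta(s)\ne0$. The other points form a discrete set. At a regular point, $GE$ and $G$ both have rank $n_G$ and hence the same range. Since $GG^\dagger GE=GE$, it follows that
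\begin{equation}\label{ginv}
(I-GG^\dagger)G=0 .
\end{equation}

\begin{Lemm}[Adapted right inverse]\label{inverse}
The function $\Theta S$ is tame. At every regular $s$ we have $L(s)S(s)=I$, and $CS(s)L(s)z=0$ whenever $Cz=0$.
\end{Lemm}

\begin{proof}
Tameness follows from Cramer's rule, and $LS=I$ follows from \eqref{split}. If $z=(v,d)$ and $Cz=0$, then \eqref{split} gives $CJLz=-Gd$. Hence $CSLz=(I-GG^\dagger)CJLz=0$ by \eqref{ginv}.
\end{proof}

\subsection{Characterization of stealthy attacks}

\begin{thmm}[Stealthy attacks are limits of zero-dynamics attacks]\label{main}
Let Assumption \ref{ass} hold and let $0<T\le\infty$. Then $\cN_T$ is the closure in $\cX_T$ of the zero-dynamics trajectories. In particular, for every $(u,\delta)\in\cN_T$, $0<T'<T$ and $\varepsilon>0$, there is a finite sum $(\tilde u,\tilde\delta)$ of zero modes with
\[
\max_{0\le t\le T'}\|u(t)-\tilde u(t)\|+\|\delta-\tilde\delta\|_{L^2(0,T';U)}<\varepsilon .
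\]
\end{thmm}

\begin{proof}
The space $\cN_T$ is closed and contains the zero modes, so only the approximation needs proof.

\medskip\noindent\textbf{Step 1: Reduction to smooth trajectories.}
Let $z\in\cN_T$ and $0<3\eta<T-T'$. Choose a nonnegative $\chi_\eta\in C_c^\infty(\eta,2\eta)$ with integral one, and put
\[
z_\eta(t)=\int\chi_\eta(t'-t)z(t')\,dt'=-\int\chi_\eta'(t'-t)\Big(\int_0^{t'}z\Big)dt',\qquad -\eta\le t\le T'+\eta .
\]
The second formula shows that $z_\eta$ is smooth with values in $Z$, solves the state equation, and satisfies $Cz_\eta=0$. As $\eta\to0$, it converges to $z$ in $C([0,T'];H)\times L^2(0,T';U)$.

For trajectories, convergence in $L^2(a,b;Z)$ implies convergence of the states in $H^1(a,b;H)$, and so uniformly on $[a,b]$. After a time translation, it is thus enough to prove the following. If $z=(u,\delta)\in C^\infty([0,\tau];Z)$ is a null trajectory and $0<a<b<\tau$, then $z$ lies in the closed span of the zero modes in $L^2(a,b;Z)$.

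Let $h\in L^2(a,b;Z^*)$ satisfy
\begin{equation}\label{ann}
\int_a^bh(t)w(t)\,dt=0\quad\text{for every zero mode }w .
\end{equation}
By the Hahn--Banach theorem, it suffices to show that $\int_a^bhz=0$.

\medskip\noindent\textbf{Step 2: Separation of the two endpoints.}
Put $\hat z(s)=\int_0^\tau e^{-st}z(t)\,dt$. Integration by parts gives
\[
L(s)\hat z(s)=u(0)-e^{-\tau s}u(\tau),\qquad C\hat z(s)=0 .
\]
By Lemma \ref{inverse}, $\Theta CSu(0)=e^{-\tau s}\,\Theta CSu(\tau)$, and the functions $\Theta CSu(0)$ and $\Theta CSu(\tau)$ are tame. Lemma \ref{growth}(b) shows that each vanishes:
\begin{equation}\label{sep}
CS(s)u(0)=CS(s)u(\tau)=0 .
\end{equation}
For regular $s$, the vector
\[
z_s=\hat z(s)-S(s)u(0)+e^{-\tau s}S(s)u(\tau)
\]
therefore satisfies $L(s)z_s=0$ and $Cz_s=0$. Thus $t\mapsto e^{st}z_s$ belongs to $\cN^s$. With $\hat h(s)=\int_a^be^{st}h(t)\,dt$, condition \eqref{ann} gives $\hat h(s)z_s=0$. That is,
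\begin{equation}\label{decomp}
\hat h\hat z=\Phi_0-\Phi_\tau,\qquad \Phi_0=\hat hSu(0),\qquad \Phi_\tau=e^{-\tau s}\hat hSu(\tau).
\end{equation}

\medskip\noindent\textbf{Step 3: Removal of the poles.}
Let $f$ be $u(0)$ or $u(\tau)$. For $\lambda\in\C$ and an integer $j\ge0$, set
\[
w(t)=\Res_{s=\lambda}\,(s-\lambda)^je^{st}S(s)f .
\]
This is $e^{\lambda t}$ times a $Z$-valued polynomial. Writing $w=(w_1,w_2)$ and using $LS=I$, we find
\[
\dot w_1-Aw_1-Bw_2=\Res_{s=\lambda}\,(s-\lambda)^je^{st}f=0 .
\]
Moreover $Cw=0$ by \eqref{sep}, so $w$ is a zero mode. By \eqref{ann},
\[
\Res_{s=\lambda}\,(s-\lambda)^j\hat h(s)S(s)f=0\quad\text{for all }j\ge0\text{ and }\lambda\in\C .
\]
Hence $\Phi_0$ and $\Phi_\tau$ are entire.

\medskip\noindent\textbf{Step 4: Localization in time.}
Apply Lemma \ref{growth}(d) to $h$ with $F=\Theta Su(0)$, and to $h(\cdot+\tau)$ with $F=\Theta Su(\tau)$. The Borel transform of $\Phi_0-\Phi_\tau$ is then holomorphic outside $[a,b]\cup[a-\tau,b-\tau]$. Since $0<a<b<\tau$, it is holomorphic near the origin.

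On the other hand, extending $z$ by zero outside $[0,\tau]$, we have
\[
\hat h(s)\hat z(s)=\int_\R e^{s\sigma}\psi(\sigma)\,d\sigma,\qquad \psi(\sigma)=\int_a^bh(t)z(t-\sigma)\,dt .
\]
The function $\psi$ is continuous and compactly supported. The Borel transform of $\hat h\hat z$ is the Cauchy integral $\mathcal C(\zeta)=\int\psi(\sigma)(\zeta-\sigma)^{-1}d\sigma$. By \eqref{decomp}, it agrees with the Borel transform of $\Phi_0-\Phi_\tau$ for large $|\zeta|$, and hence in both open half-planes. Consequently
\[
0=\lim_{\epsilon\downarrow0}\big(\mathcal C(-i\epsilon)-\mathcal C(i\epsilon)\big)=\lim_{\epsilon\downarrow0}\int_\R\frac{2i\epsilon\,\psi(\sigma)}{\sigma^2+\epsilon^2}\,d\sigma=2\pi i\,\psi(0).
\]
Since $\psi(0)=\int_a^bhz$, the theorem follows.
\end{proof}

\begin{corr}[Invariant zero test]\label{test}
Under Assumption \ref{ass}, the following hold for every $0<T\le\infty$.
\begin{enumerate}[label=(P\arabic*)]
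\item A stealthy attack on $[0,T)$ exists if and only if some zero mode has a nonzero attack component. In that case there is an attack that is stealthy for all time.
\item The output on $[0,T)$ determines both the initial state and the attack if and only if there is no invariant zero.
\item Suppose that $C(v,0)\ne0$ for every eigenvector $v$ of $A$. Then a stealthy attack exists if and only if there is an invariant zero.
\item The closure of the maskable states is the closed span of the initial states of the zero modes.
\end{enumerate}
\end{corr}

\begin{proof}
For (P1) and (P4), apply the continuous maps $z\mapsto\delta$ and $z\mapsto u(0)$ to Theorem \ref{main}. Statement (P2) says that $\cN_T=\{0\}$ exactly when every $\cN^\lambda$ is trivial. Under the hypothesis of (P3), each nonzero $(v,d)\in\ker L(\lambda)\cap\ker C$ has $d\ne0$, so $e^{\lambda t}d$ is stealthy. The converse follows from (P2).
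\end{proof}

For $U=\{0\}$, statement (P2) is Fattorini's criterion for this class of generators. For $U=Y=\{0\}$, statement (P4) is the classical completeness theorem for generalized eigenvectors.

\begin{remm}[The constant in \eqref{angle} is sharp]
Let $0<\gamma<1$ and $A=-(d/dx)^\gamma$ on $L^2(0,1)$, where $d/dx$ carries the condition $v(0)=0$. The inverse of $-A$ is the Riemann--Liouville integral of order $\gamma$. It is quasinilpotent and has singular values $O(k^{-\gamma})$. Since $d/dx$ is invertible and maximal accretive, all of (A1) except \eqref{angle} holds for $\pi/2<\beta<\pi-\gamma\pi/2$ and $p>1/\gamma$. Thus $2p(\pi-\beta)$ can be arbitrarily close to $\pi$.

Take $B=0$ and $C(v,d)=d+\int_0^1v$. There is no invariant zero, because $A$ has empty spectrum. Yet $\delta(t)=-\int_0^1e^{tA}\phi\,dx$ is stealthy whenever $\int_0^1\phi\neq0$.
\end{remm}

\begin{remm}[Condition (A2) cannot be dropped]
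On $(0,1)$ with Dirichlet conditions, take $U=Y=L^2(0,1)$ and
\[
u_t=u_{xx}+\delta,\qquad v_t=2v_{xx}+v_x+2\delta,\qquad y=u-v .
\]
Condition (A1) holds. Zero output forces $u_t+u_x=0$. The problem $\lambda u+u'=0$, $u(0)=0$ has only the zero solution, so there is no invariant zero. However, for nonzero $\varphi\in C_c^\infty(0,\frac12)$, the choice $u=v=\varphi(x-t)$ and $\delta=u_t-u_{xx}$ gives a stealthy attack on $[0,\frac12)$.
\end{remm}

\section{DESIGN OF SENSING AND ATTACK DETECTION}

Throughout this section (A1) holds and $U=\C^m$ with $m\ge1$.

\subsection{Design requirements}

The array $C$ may have infinitely many outputs, as a thermal camera does. We wish to keep only finitely many scalar signals $c_1y,\dots,c_qy$, with $c_i\in Y^*$.

\begin{DR}[No loss]
For every horizon, the retained signals have the same null trajectories as the full output.
\end{DR}

\begin{DR}[Reconstruction]
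For every horizon, the retained signals determine the initial state and the attack.
\end{DR}

Both requirements are governed by the number
\[
q_*=\max\Big\{m+1,\ \sup_{\lambda\in\C}\dim\ker L(\lambda)\Big\}.
\]
We have $\dim\ker L(\lambda)=m$ on $\rho(A)$, and $\dim\ker L(\lambda)\le m+\dim\ker(\lambda-A)$ everywhere. In particular, \emph{$q_*=m+1$ if the eigenvalues of $A$ are geometrically simple}.

Define
\[
Y_\lambda=\{y\in Y: e^{\lambda t}y=Cw(t)\text{ for some }w\in\cE^\lambda\}.
\]
Let $(c_\xi)_{\xi\in\Xi}$ be a family in $Y^*$ indexed by a nonempty Baire space. We call it \emph{admissible} if $\{\xi:c_\xi y=0\}$ is nowhere dense for every $\lambda$ and every nonzero $y\in Y_\lambda$. The family $\Xi=Y^*$ is always admissible. Section 5.3 gives an admissible family of point sensors.

If $F$ is holomorphic near $\lambda$, we let $F(\partial_t)$ act on $e^{\lambda t}$ times polynomials through its Taylor series in $\partial_t-\lambda$. The series terminates, and the action respects products. Elements of $\cE^\lambda$ satisfy $L(\partial_t)w=0$. By \eqref{split},
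\begin{equation}\label{modal}
w=N(\partial_t)\delta\qquad\text{for }w=(u,\delta)\in\cE^\lambda\text{ and }\lambda\in\rho(A).
\end{equation}

\begin{Lemm}\label{socle}
For all $\lambda$ we have $\dim Y_\lambda\le\dim\ker L(\lambda)$. For regular $\lambda$ we have $Y_\lambda=\ran G(\lambda)$.
\end{Lemm}

\begin{proof}
Let $Y'\subset Y_\lambda$ be a finite-dimensional subspace, and put $\mathcal D=\partial_t-\lambda$. Choose a finite-dimensional $\mathcal D$-invariant space $V\subset\cE^\lambda$ with $e^{\lambda t}Y'\subset CV$. The surjection $C:V\to CV$ commutes with $\mathcal D$, so it induces a surjection between the cokernels of $\mathcal D$. Hence
\[
\dim Y'\le\dim\ker\mathcal D|_{CV}=\dim\coker\mathcal D|_{CV}\le\dim\coker\mathcal D|_V=\dim\ker\mathcal D|_V\le\dim\ker L(\lambda).
\]

Now let $\lambda$ be regular and $Cw=e^{\lambda t}y$. By \eqref{modal}, $e^{\lambda t}y=G(\partial_t)\delta$. Applying $(I-GG^\dagger)(\partial_t)$ and using \eqref{ginv} gives $y=G(\lambda)G^\dagger(\lambda)y$. The reverse inclusion follows by taking $w=e^{\lambda t}N(\lambda)d$.
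\end{proof}

\subsection{Main result on the number of sensors}

\begin{thmm}[Number of sensors]\label{count}
Let (A1) hold and let $U=\C^m$.
\begin{enumerate}[label=(P\arabic*)]
\item If $q_*<\infty$, then for every $C$, every admissible family contains $q_*$ functionals that meet Design Requirement 1. They can be chosen one after another, each arbitrarily outside a meagre set that depends on the earlier choices.
\item Suppose that the eigenvalues of $A$, counted with algebraic multiplicity, satisfy
\begin{equation}\label{weyl}
\sum_k(1+|\lambda_k|)^{-1}=\infty .
\end{equation}
Then every sensor $C:Z\to\C^q$ with $q<q_*$ has an invariant zero. If also $B$ is injective, then $q_*$ is the least number of scalar sensors with which Design Requirement 2 can be met. When $q_*=\infty$, no finite number suffices.
\end{enumerate}
\end{thmm}

Condition \eqref{weyl} holds for \eqref{pde} when $\mathbf c=0$ and $n\ge2$, because the min-max principle gives $|\lambda_k|=O(k^{2/n})$. The selection argument below is modeled on Forster's bound for the number of generators of a module \cite{Forster}.

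\begin{proof}
\textit{Proof of (P1).} Given $\xi_1,\dots,\xi_j$, put $\Lambda_j=(c_{\xi_1},\dots,c_{\xi_j})$ and $e_j(\lambda)=\dim(Y_\lambda\cap\ker\Lambda_j)$. We arrange by induction that
\begin{equation}\label{ind}
e_j\le q_*-j\ \text{ on }\C,\qquad e_j\le(n_G-j)_+\ \text{ outside }X_j,
\end{equation}
where $X_j$ is a countable set containing the nonregular points. For $j=0$ this is Lemma \ref{socle}.

Let $j<q_*$ and fix $\lambda_0\notin X_j$. For each $\lambda\in X_j\cup\{\lambda_0\}$ with $e_j(\lambda)>0$, choose a nonzero $y_\lambda\in Y_\lambda\cap\ker\Lambda_j$. Every $\xi_{j+1}$ outside a meagre set satisfies $c_{\xi_{j+1}}y_\lambda\ne0$ for all these $\lambda$. For such a choice, $e_{j+1}=(e_j-1)_+$ on $X_j\cup\{\lambda_0\}$. Outside $X_j$ we have
\[
e_{j+1}\le(n_G-j)_+\le q_*-j-1,
\]
since $n_G\le m\le q_*-1$. This proves the first inequality in \eqref{ind} for $j+1$.

At regular points, $e_{j+1}=n_G-\rank(\Lambda_{j+1}G)$. Outside a discrete set, the rank of this meromorphic matrix is at least its rank at $\lambda_0$. This proves the second inequality.

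Thus $\Lambda=\Lambda_{q_*}$ is injective on every $Y_\lambda$. Suppose that $w\in\cE^\lambda$ satisfies $\Lambda Cw=0$ and $Cw\ne0$. Applying a suitable power of $\partial_t-\lambda$ to $w$ produces a nonzero $y\in Y_\lambda$ with $\Lambda y=0$, which is impossible. Hence $\Lambda C$ and $C$ have the same zero modes. By Theorem \ref{main}, they have the same null trajectories.

\medskip
\textit{Proof of (P2).} If $q<\dim\ker L(\lambda)$ for some $\lambda$, then $\lambda$ is an invariant zero. The only remaining case is $q=m$. Suppose that $q=m$ and that there is no invariant zero. Consider
\[
P(s)=(L(s),C):Z\to H\times\C^m .
\]
Since $L(0)$ is onto and has an $m$-dimensional kernel, $P(0)$ is Fredholm of index zero. The map $(v,d)\mapsto v$ from $Z$ to $H$ is compact by \eqref{split}, so $P(s)-P(0)$ is compact. Each $P(s)$ is injective and therefore invertible, and $P^{-1}$ is entire.

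Let $W(s)y$ be the attack component of $P(s)^{-1}(0,y)$. Then $W$ is an entire matrix function with $GW=I$ on $\rho(A)$. By Lemma \ref{growth}(c), $\det W=1/\det G$ has order less than one. Its zeros $s_k$, counted with multiplicity, therefore satisfy $\sum(1+|s_k|)^{-1}<\infty$.

Let $v$ lie in the generalized eigenspace of $A$ at $\lambda$. Put $z=(e^{tA}v,0)\in\cE^\lambda$ and $y=Cz$. Then $z=P^{-1}(\partial_t)(0,y)$. Hence $v\mapsto y$ is injective and $W(\partial_t)y=0$. By the local Smith form of $W$, the solutions of this equation in $e^{\lambda t}\C^m[t]$ form a space whose dimension is the order of the zero of $\det W$ at $\lambda$. That order is thus at least the algebraic multiplicity of $\lambda$, which contradicts \eqref{weyl}.

Finally, if $B$ is injective, the sensor $C(v,d)=v$ has no invariant zero. When $q_*<\infty$, (P1) and Corollary \ref{test} show that $q_*$ scalar functionals of the state meet Design Requirement 2.
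\end{proof}

\subsection{Residual generation under uncertainty}

The test also gives a guarantee for imperfect data. Fix $T<\infty$. Assume that every $(\phi,\delta)\in H\times L^2(0,T;\C^m)$ generates a trajectory whose state in $C([0,T];H)$ depends boundedly on $(\phi,\delta)$. This holds for \eqref{pde} by the energy estimate. Write $\mathbf y(\phi,\delta)\in C([0,T];Y)$ for the integrated output.

Suppose that $\|\phi\|\le K$ and that the detector receives $\mathbf y_{\rm obs}=\mathbf y(\phi,\delta)+e$, with $\|e\|_\infty\le\epsilon$. Define
\[
r=\inf_{\|\phi'\|\le K}\|\mathbf y_{\rm obs}-\mathbf y(\phi',0)\|_\infty ,
\]
and raise an alarm when $r>\epsilon$. This rule gives no false alarm, since $r\le\epsilon$ when $\delta=0$.

\begin{prop}\label{detector}
Suppose that no zero mode has a nonzero attack component. For all $K,\eta>0$ there is $\epsilon>0$ such that every attack with $\|\delta\|_{L^2}\le K$ and $\max_{t\le T}|\int_0^t\delta|\ge\eta$ raises an alarm.
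\end{prop}

\begin{proof}
Otherwise, taking $\epsilon=1/j$ yields attacks $\delta_j$ as in the statement and states $\phi_j$ with $\|\phi_j\|\le2K$ and $\|\mathbf y(\phi_j,\delta_j)\|_\infty\le3/j$. A subsequence converges weakly to some $(\phi,\delta)$, and $\mathbf y(\phi,\delta)=0$. Along this subsequence the primitives of $\delta_j$ converge uniformly, so $\delta\ne0$. This contradicts Corollary \ref{test}.
\end{proof}

If the hypothesis fails, a stealthy attack exists, and no detector can give these guarantees for all $K$ and $\eta$.

\section{CASE STUDIES}

\subsection{The boundary-sensed rod}

The model of \cite{RoyDey}, with a real constant $\alpha$, is
\begin{equation}\label{rodeq}
u_t=u_{xx}+\alpha u+D(x)\delta(t),\qquad u_x(0,t)=u_x(1,t)=0,\qquad y(t)=u(1,t).
\end{equation}
We allow any nonzero $D\in L^2(0,1)$ and put $\ell=\max\supp D$. With $k^2=\alpha-\lambda$, define
\[
\cF(\lambda)=\int_0^1D(x)\cos kx\,dx,\qquad w(x,\lambda)=-\int_x^1\frac{\sin k(x'-x)}{k}\,D(x')\,dx' .
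\]
Both are entire in $\lambda$, of order at most $1/2$.

\begin{thmm}[Maskable states of the rod]\label{rod}
The invariant zeros of \eqref{rodeq} are the zeros of $\cF$. For every $0<T\le\infty$, the closure of the maskable states is
\[
\{\phi\in L^2(0,1):\phi=0\text{ a.e. on }(\ell,1)\}.
\]
The stealthy attacks span an infinite-dimensional space.
\end{thmm}

\begin{proof}
Differentiation gives
\[
(\lambda-\alpha)w-w_{xx}=D,\qquad w(1,\lambda)=w_x(1,\lambda)=0,\qquad w_x(0,\lambda)=\cF(\lambda).
\]
A zero mode has zero Cauchy data at $x=1$. By uniqueness for the ODEs satisfied by its coefficients, its state is $w(x,\partial_t)\delta$. The boundary condition at $x=0$ then reads $\cF(\partial_t)\delta=0$. Hence $\cN^\lambda$ has the basis
\begin{equation}\label{rodmodes}
\partial_s^j\big[e^{st}(w(\cdot,s),1)\big]_{s=\lambda},\qquad 0\le j<\operatorname{ord}_\lambda\cF .
\end{equation}
The initial states $\partial_\lambda^jw(\cdot,\lambda)$ vanish on $(\ell,1)$. By Corollary \ref{test}, it remains to show that they are complete in $L^2(0,\ell)$.

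Suppose that $g\in L^2(0,\ell)$ annihilates them. Then
\[
Q(\lambda)=\frac1{\cF(\lambda)}\int_0^\ell g(x)w(x,\lambda)\,dx
\]
is entire of order at most $1/2$. Extend $w$ and $D$ by zero to $x>1$. For $\im k>0$, the function $v=w-\cF e^{ikx}/(ik)$ belongs to $H^2(0,\infty)$ and solves $-v''-k^2v=D$ with $v'(0)=0$. Self-adjointness of the Neumann problem gives $\|v\|\le\|D\|/|\im k^2|$.

Apply (C1), in the variable $-ik$, to $e^{ik\ell}\cF=\frac12\int_0^{2\ell}D(|x-\ell|)e^{ikx}dx$. It gives $\log|\cF|=\ell\im k+o(|k|)$ on almost every ray in the upper half $k$-plane. On almost every such ray, therefore,
\[
Q=\frac1{\cF}\int_0^\ell gv\,dx+\frac1{ik}\int_0^\ell ge^{ikx}dx\longrightarrow0 .
\]
These rays correspond to almost all rays from $\alpha$ in the $\lambda$-plane. By (C2) and Liouville's theorem, $Q\equiv0$.

Uniqueness of the sine transform now gives $\int g(x)D(x+\sigma)\,dx=0$ for $0<\sigma<\ell$. Equivalently, $g*\check D=0$ on $(0,\ell)$, where $\check D(x)=D(\ell-x)$. Titchmarsh's convolution theorem states that the left endpoints of the supports add under convolution. Since $0\in\supp\check D$, we obtain $g=0$.

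Completeness forces the list \eqref{rodmodes}, taken over all $\lambda$, to be infinite. Its attack components $t^je^{\lambda t}$ are linearly independent.
\end{proof}

\begin{remm}[Securing the battery model]
The battery example of \cite{RoyDey} has a constant profile, say $D=1$. Then $\cF=(\sin k)/k$ and $w=(\cos k(1-x)-1)/k^2$. Add a second thermometer at $\xi\in[0,1)$. An invariant zero survives exactly when $j(1-\xi)$ is an even integer for some integer $j\ge1$. By Corollary \ref{test}, the two thermometers exclude all stealthy attacks if and only if $\xi$ is irrational. In particular, sensing both ends is not enough.
\end{remm}

\subsection{Stealthy blow-up in a minimum-phase plant}

For an ODE whose invariant zeros all lie in the open left half-plane, every null trajectory decays. This conclusion fails for \eqref{rodeq}, despite Theorem \ref{main}. The mechanism is a sequence of Jordan chains of growing length, as in Zabczyk's semigroup example \cite{Zabczyk}. Here the chains are realized by a smooth nonnegative heating profile.

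\begin{thmm}[Stable zeros do not bound the damage]\label{runaway}
Let $\alpha\le0$. There is a nonnegative $D\in C^\infty[0,1]$ with $\int_0^1D=1$ for which \eqref{rodeq} has the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item Every invariant zero satisfies $\re\lambda\le\alpha-1$.
\item Let $0<T\le\infty$, let $0<t_1<t_2<\cdots$ tend to $T$, and let $M_1,M_2,\dots$ and $\varepsilon$ be positive numbers. There is a real null trajectory on $[0,T)$ with $\|u(0)\|\le\varepsilon$ and $\int_0^1u(x,t_i)\,dx\ge M_i$ for all $i$.
\end{enumerate}
\end{thmm}

\begin{proof}
Put $a_j=1/(5j^3)$ and $\gamma_j=(\pi^2-a_j^2)^{1/2}$, and consider the locally uniformly convergent product
\begin{equation}\label{product}
\prod_{j\ge1}\frac{\sin a_jk}{a_jk}\left(\frac{\cos a_jk+\cosh\gamma_j}{1+\cosh\gamma_j}\right)^{j+1}.
\end{equation}
Each fraction is the Fourier transform of an even probability measure on $[-a_j,a_j]$, and $\sum_j(j+2)a_j<1$. The product is thus the transform of an even probability measure supported in $(-1,1)$. The sine factors make it decay faster than any power on $\R$, so this measure has a smooth density. Let $D$ be twice the density, restricted to $[0,1]$. Then $\cF$ equals \eqref{product}.

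\textit{Proof of (P1).} The zeros are given by $a_jk\in\pi\mathbb Z\setminus\{0\}$ and by $a_jk=(2l+1)\pi\pm i\gamma_j$ with $l\in\mathbb Z$. All of them satisfy $\re k^2\ge1$.

\textit{Proof of (P2).} The choice $a_jk=\pi-i\gamma_j$ gives a zero
\[
\lambda_j=\alpha-1+i\omega_j,\qquad \omega_j=2\pi\gamma_j/a_j^2\sim50\pi^2j^6,
\]
of order at least $j+1$. By \eqref{rodmodes} there is a zero mode with attack $\delta_j=t^je^{\lambda_jt}$. By \eqref{modal} its state is
\[
u_j(t)=e^{\lambda_jt}\sum_{l=0}^j(-1)^l\frac{j!}{(j-l)!}\,t^{j-l}R(\lambda_j)^{l+1}D .
\]
Here $\|R(\lambda_j)\|\le1/\omega_j$ and $\int_0^1R(\lambda_j)^{l+1}D\,dx=(\lambda_j-\alpha)^{-l-1}$.

Fix $0<\theta<t$. Since $j!/(j-l)!\le j^l$ and $j/\omega_j\to0$, comparison with a geometric series gives, for large $j$,
\[
\max_{[0,\theta]}\big(\|u_j\|+|\delta_j|\big)\le(2\|D\|+1)\,\theta^j,\qquad
\Big|\int_0^1u_j(x,t)\,dx\Big|\ge\frac{e^{(\alpha-1)t}\,t^j}{2|\lambda_j-\alpha|}.
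\]
The ratio of the second bound to the first tends to infinity. Multiply the mode by a complex constant and take its real part. This gives a real null trajectory that is as small as we wish on $[0,\theta]$ and has any prescribed real mean at time $t$.

Put $t_0=t_1/2$ and choose such trajectories inductively. The $i$th one is bounded by $2^{-i}\varepsilon$ on $[0,t_{i-1}]$, and it makes the mean of the $i$th partial sum at time $t_i$ equal to $M_i+\varepsilon$. The series converges in $\cX_T$ to a null trajectory with $\|u(0)\|\le\varepsilon$. The terms after the $i$th change the mean at $t_i$ by at most $\varepsilon$.
\end{proof}

\subsection{Heater geometry in higher dimensions}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded smooth domain, and let $\Gamma$ be a nonempty relatively open subset of $\partial\Omega$. Let the heater $O$ be a Lipschitz domain with $\overline O\subset\Omega$ and $\Omega\setminus\overline O$ connected. For a real constant $\alpha$, consider
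\begin{equation}\label{heater}
u_t=\Delta u+\alpha u+\mathbf 1_O(x)\delta(t),\qquad \partial_{\mathbf n}u=0\ \text{ on }\partial\Omega,\qquad y=u|_\Gamma .
\end{equation}

The set $O$ has the \emph{Pompeiu property} if zero is the only continuous function on $\R^n$ whose integral vanishes over every congruent copy of $O$. We use the following classical characterization \cite{BST,Williams}. The property fails if and only if the Fourier transform of $\mathbf 1_O$ vanishes on $\{\zeta\in\C^n:\zeta\cdot\zeta=-\mu\}$ for some $\mu\ne0$. Equivalently, for some $\mu\in\C$ the equation
\begin{equation}\label{helm}
(\mu-\Delta)v=\mathbf 1_O\quad\text{in }\R^n
\end{equation}
has a compactly supported solution.

\begin{thmm}[Secure heater shapes]\label{pompeiu}
Let $0<T\le\infty$.
\begin{enumerate}[label=(P\arabic*)]
\item The plant \eqref{heater} admits a stealthy attack on $[0,T)$ if and only if $O$ fails the Pompeiu property.
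\item Suppose that $O$ has the Pompeiu property, that $n\le3$, and that the Neumann eigenvalues of $\Omega$ are simple. Then the temperatures at two points of $\Gamma$ determine the initial state and the attack. The first point can be chosen arbitrarily outside a meagre set, and the second outside a meagre set depending on the first.
\end{enumerate}
\end{thmm}

\begin{proof}
\textit{Proof of (P1).} Let $(v,d)$ be a nonzero element of $\ker L(\lambda)\cap\ker C$. In $\Omega\setminus\overline O$, the function $v$ solves a homogeneous Helmholtz equation with zero Cauchy data on $\Gamma$. By unique continuation it vanishes there. Its extension by zero is a compactly supported solution of $(\lambda-\alpha-\Delta)v=d\,\mathbf 1_O$ in $\R^n$. If $d=0$, analyticity gives $v=0$. Hence $d\ne0$, and $v/d$ solves \eqref{helm}. This also verifies the hypothesis of Corollary \ref{test}(P3).

Conversely, let $v$ be a compactly supported solution of \eqref{helm}. It belongs to $H^2(\R^n)$ and is analytic outside $\overline O$. Every component of $\R^n\setminus\overline O$ meets the connected set $\Omega\setminus\overline O$, so $\R^n\setminus\overline O$ is connected. Thus $v$ vanishes there, and $\alpha+\mu$ is an invariant zero. Corollary \ref{test} gives the claim.

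\textit{Proof of (P2).} Since $H^2(\Omega)\subset C(\overline\Omega)$, we may take $Y=C(\overline\Gamma)$. We check that the point evaluations at $\xi\in\Gamma$ form an admissible family. Let $w\in\cE^\lambda$ have output $e^{\lambda t}y$, and suppose that $y$ vanishes on a nonempty open subset of $\Gamma$. Every polynomial coefficient of the state of $w$ has zero Cauchy data on that subset. Apply unique continuation to the leading coefficient, and then to each lower one in turn. The state vanishes in $\Omega\setminus\overline O$, so $y=0$.

A nonzero $y\in Y_\lambda$ therefore has a closed zero set with empty interior. Now $q_*=2$, and the full output has no invariant zero by the proof of (P1). Theorem \ref{count} and Corollary \ref{test} finish the proof.
\end{proof}

A rectangular heater is secure. Its Fourier transform vanishes only on countably many hyperplanes, and these cannot cover a complex sphere. A ball fails the Pompeiu property, so it admits a stealthy attack even if the entire exterior is monitored. Balls are not the only vulnerable shapes. Guo \cite{Guo} gives computer-assisted constructions of other convex domains without the Pompeiu property, including in dimensions two and three. That paper also reviews the earlier planar examples of Colbrook and Stepaniants and of Cao-Labora and de Dios Pont.

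\section{CONCLUSION}

For parabolic plants satisfying Assumption \ref{ass}, the zero modes account for all stealthy attacks, on every horizon. This gives a static test for security, a count of the sensors required, and a geometric criterion for uniform heaters. One part of the ODE theory does not survive: stable zeros do not limit the damage that a stealthy attack can cause.

The results concern exact models and are qualitative. Theorem \ref{main} gives approximation by zero modes and does not assert a convergent modal expansion. Proposition \ref{detector} gives no rate for the tolerable noise level. The battery example shows that such a rate must depend sensitively on the sensor positions, and finding it is the natural next problem.

\end{document}
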